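# Recovering the distribution of asynchronous change-points in multiple time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the change-points of $d$ time series of length $n$ can be recovered when they are not synchronized. Each series has its own unknown level, error law and jump, and the jump is either zero or at least $\delta$ in size. With $\rho=n\delta^2$, one series locates its rescaled change-point only to within $1/\rho$. We show that the empirical distribution of the change-points can be recovered much more accurately. If there are at most $K$ distinct dates, its minimax Wasserstein risk is of order
$$\min\Big\{1,\ (\rho^2d)^{-1/3},\ \sqrt{K/(\rho^2d)}\Big\}+\exp\big\{-\Theta\big(\rho+\sqrt{\rho\log d}\,\big)\big\}.$$
Consistent recovery is therefore possible exactly when $\rho\log d\to\infty$, even if no single change is detectable. The risk becomes polynomially small in $d$ at $\rho\asymp\log d$. Below this level we find the exact constant in the exponent for Gaussian errors. Our estimator adapts to $K$ and allows dependent, non-Gaussian errors. It rests on a comparison with placebo stretches of the data, which removes the localization bias exactly.

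**Keywords:** Change-point, Multiple time series, Asynchrony, Minimax rate, Wasserstein distance

## 1 Introduction

Suppose that $d$ time series follow the model
$$X_{ij}=\mu_j+\delta_jI\{i>k_j\}+e_{ij},\qquad 1\le i\le n,\ 1\le j\le d,\tag{1.1}$$
with centered stationary errors. Series $j$ has level $\mu_j$, jump $\delta_j$ and change-point, or *date*, $k_j\in[\gamma n,(1-\gamma)n]$. Put $\tau_j=k_j/n$ and $\mathcal V_1=\{j:\delta_j\neq0\}$. The recent paper [1] tests whether all dates in $\mathcal V_1$ coincide. A rejection raises the next question, which [1] poses for epidemics and floods: how did the change spread through the panel? We describe the spread by the *onset curve*
$$F(i)=\frac1d\,\#\{j\in\mathcal V_1:k_j<i\},\tag{1.2}$$
and measure the error of an estimate by
$$L(\hat F,F)=\frac1n\sum_{i\in\mathcal C}|\hat F(i)-F(i)|,\qquad\mathcal C=\{i:\gamma n<i\le(1-\gamma)n\}.\tag{1.3}$$
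When every series changes and $\hat F$ is a distribution function, this is the 1-Wasserstein distance on rescaled time. The dates are fixed parameters, and synchronization means that $F$ has one step.

Let $\delta$ be a lower bound on the nonzero jump sizes, and put $\rho=n\delta^2$. One series determines $\tau_j$ to within order $1/\rho$ and no better [22]. The main benefit of assuming a common date is that pooling the series then overcomes this limit [2]. We ask how much of that benefit survives without the assumption.

The problem goes back to the multi-path model of Joseph and Wolfson [13]; see also [12]. There the dates are random, the laws before and after the change are parametric, and maximum likelihood is shown to be consistent. Chan [8] fits a shared change-point intensity by EM in order to improve individual estimates. Other work tests for a common date [1, 15, 17], locates asynchronous jumps one at a time [3], or estimates latent groups of series that share dates [18, 19]. For instance, [19] recovers a bounded number of dates that are a multiple of $n$ apart. We know of no published minimax theory for $F$ when each series has its own jump.

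Two simple estimators show where the difficulty lies. The empirical distribution of individual estimates $\hat\tau_j$ keeps an error of order $1/(1+\rho)$ however large $d$ is. Alternatively, if all jumps equal a known $\delta$, the cross-sectional average is a monotone signal in noise, and classical isotonic regression [25] gives the error $(\rho d)^{-1/3}$. This is worse than $1/\rho$ when $d<\rho^2$, and the average no longer estimates $F$ once the jumps differ.

Our results are as follows. For at most $K$ distinct dates, define
$$\psi=\min\Big\{1,\ \frac1{(\rho^2d)^{1/3}},\ \sqrt{\frac K{\rho^2d}}\Big\},\qquad\Lambda=\sqrt{\rho\max(\rho,\log d)}.\tag{1.4}$$
We prove that the minimax risk lies between $c(\psi+e^{-C\Lambda})$ and $C(\psi+e^{-c\Lambda})$. The upper bound needs no knowledge of $K$, $\mathcal V_1$ or the error laws. The exponential term is caused by unequal jump sizes, and it disappears if all $|\delta_j|$ equal $\delta$. For Gaussian errors and $1/\log d\ll\rho\ll\log d$, the risk is $\exp\{-(1+o(1))\sqrt{\gamma(1-\gamma)\rho\log d}\}$. We also obtain estimates of the individual dates with error of the optimal order and exponentially small bias. These can be averaged or regressed on covariates at the root-$d$ rate.

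Several ingredients are borrowed.

- The symmetry between a statistic and a placebo copy is the mechanism behind knockoffs [4]. Its use in Proposition 2.1 appears to be new.
- Unbiased estimation of an approximating polynomial comes from [6, 14]. The Chebyshev construction for parameters separated from zero follows [24].
- Fourier methods for counting nonzero normal means appear in [7, 11], and the scale $1/\log d$ occurs in [7].
- Cube-root rates and adaptation to few steps are familiar from isotonic regression [9, 25].
- That a population of parameters can be learned better than its members is known for binomial data [20].

### 1.1 Organization

Section 2 constructs the estimator, and Section 3 gives the minimax rate. Section 4 finds the exact exponent for weak signals. Section 5 treats individual dates and causal error processes, and Section 6 concludes. The proofs are in Sections 7–10.

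### 1.2 Notation

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $|\cdot|$ for Euclidean norm or cardinality. Intervals of time contain only integers. The constants $c,C>0$ may change between occurrences and depend only on $\gamma,p,\kappa$ below, unless stated otherwise. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The standard normal density in any dimension is $\phi$.

## 2 Methodology

For a short interval $I$, let
$$f_j(I)=I\{j\in\mathcal V_1\}\,|I|^{-1}\#\{i\in I:i>k_j\}.$$
The average of $f_j(I)$ over $j$ equals the average of $F$ over $I$. We seek an estimate of $f_j(I)$ that is nearly unbiased, so that averaging helps, and nearly deterministic unless $I$ is close to $k_j$.

### 2.1 Signal and dependence structure

**Assumption 2.1.** *Fix $\gamma\in(0,1/4]$. For $j\in\mathcal V_1$ we have $|\delta_j|\ge\delta$ and $\gamma n\le k_j\le(1-\gamma)n$. These dates take at most $K\le\min(n,d)$ values.*

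**Assumption 2.2.** *There are an integer $m\ge1$ and constants $p>4$ and $\kappa\ge1$ such that:*

*(a) each $(e_{ij})_i$ is centered and strictly stationary, and $(e_{ij})_{i\le s}$ is independent of $(e_{ij})_{i>s+m}$ for all $s$;*

*(b) $\|e_{1j}+\dots+e_{rj}\|_p\le\sqrt r$ for all $r,j$;*

*(c) $\operatorname{Var}\sum_jh_j(e_{\cdot j})\le\kappa\sum_j\operatorname{Var}h_j(e_{\cdot j})$ for all square-integrable functions $h_j$.*

**Assumption 2.3.** *We have $d\ge2$ and $m(1+\rho+\log d)\le c_0n$, for a sufficiently small $c_0=c_0(\gamma,p)$.*

The constant in (b) fixes the unit of measurement. Condition (c) holds if each error series is independent of all but $\kappa-1$ others. Some such condition is necessary, because $d$ copies of one series carry no extra information. Assumption 2.3 allows $m$ to grow and $d$ to be exponential in $n/m$. Section 5.2 replaces (a) by functional dependence.

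### 2.2 Inverting the jump

Let $b=\lfloor\gamma n/8\rfloor$. For $r=1,\dots,4$ put $A_r=(r-1)(b+m)+(0,b]$, and let $A_r'=n+1-A_r$ be its mirror image. Every change falls between $A_4$ and $A_4'$. Fix $j$, and write $\bar X_A$ for the average of series $j$ over $A$.

We first estimate $1/\delta_j$. Let $J=\lceil c_1\max(\rho,\log d)\rceil$ with $c_1=2^{-18}\gamma$. Place $6J+1$ blocks of length $b'=\lfloor b/(6J+1)\rfloor-m$ in $A_4$, with gaps of length $m$. Let $D_r$ be the average over the mirror image of block $r$ minus the average over block $r$. The $D_r$ are i.i.d. with mean $\delta_j$. Put
$$T=\operatorname{median}(D_{2J+1},\dots,D_{6J+1}),\qquad B=\max\{\delta,\,32\sqrt{2/b'}\}.$$
With $\mathsf T_J$ the Chebyshev polynomial of degree $J$, define coefficients $a_r$ by
$$Q(z)=\frac{\mathsf T_J(1+\delta^2/B^2-z^2)}{\mathsf T_J(1+\delta^2/B^2)}=1-\sum_{r=1}^Ja_rz^{2r}.$$
Let
$$R^{(1)}=\frac1T\sum_{r=0}^{J-1}\prod_{u=1}^r\Big(1-\frac{D_u}T\Big),\qquad R^{(2)}=\frac1B\sum_{r=1}^Ja_r\prod_{u=1}^{2r-1}\frac{D_u}B.$$
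The screening indicator $S_j$ and the estimate $R_j$ are
$$(S_j,R_j)=\begin{cases}(1,R^{(1)}),&|T|>B/2,\\(1,R^{(2)}),&|T|\le B/2,\ B>\delta,\\(0,0),&|T|\le B/2,\ B=\delta.\end{cases}\tag{2.1}$$
Set $\alpha=1/4+1/p<1/2$ and $q=\alpha p>2$.

**Lemma 2.1.** *Grant Assumptions 2.1–2.3. Let $\beta=Ce^{-c\Lambda}$. Let $V=C$ if $\rho\ge\log d$, and $V=C\sqrt d$ otherwise. For $j\in\mathcal V_1$,*
$$|1-\delta_j\mathbb ER_j|\le\beta,\qquad\delta_j^2\mathbb ER_j^2\le V,\qquad\mathbb P(S_j=0)\le\min\{\beta,V(1+\rho)^{-q}\}.\tag{2.2}$$
*For $j\notin\mathcal V_1$,*
$$\delta^2\mathbb ER_j^2+\mathbb P(S_j=1)\le V(1+\rho)^{-q}.\tag{2.3}$$

**Remark 1** (Equal sizes). If all $|\delta_j|$ equal $\delta$, with unknown signs, take $S_j=1$ and $R_j=(\bar X_{A_4'}-\bar X_{A_4})/\delta^2$. Then (2.2) holds with $\beta=0$ and $V=C(1+1/\rho)$.

### 2.3 A placebo comparison

Let $\ell$ be the largest power of two not exceeding $\min(\delta^{-2},b)$. Call $I=(s,t]$ *admissible* if $1\le|I|\le\ell$ and $7b\le s<t\le n-7b$. With sums over all $r\ge0$ such that $2^r\ell\le b$, define
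$$\Phi^L(u)=\Big|\sum_r2^{\alpha r}\big(\bar X_{(u-2^r\ell,u]}-\bar X_{A_1}\big)\Big|,\qquad\Phi^R(u)=\Big|\sum_r2^{\alpha r}\big(\bar X_{(u,u+2^r\ell]}-\bar X_{A_1'}\big)\Big|.$$
We compare four scores:
$$x^L=\Phi^L(s-m),\quad\tilde x^L=\Phi^L(2b+m),\quad x^R=\Phi^R(t+m),\quad\tilde x^R=\Phi^R(n-2b-m).$$
A large $x^L$ indicates a change to the left of $I$, and a large $x^R$ indicates one to the right. The placebos $\tilde x^L$ and $\tilde x^R$ are the same statistics computed on $A_2$ and $A_2'$, where no change occurs.

Give weight one to the largest score, splitting it equally in a tie. Denote the four weights by $\pi^L,\tilde\pi^L,\pi^R,\tilde\pi^R$, and set
$$U_j(I)=S_j(\pi^L-\tilde\pi^L)+2(\tilde\pi^L+\tilde\pi^R)\,(\bar X_I-\bar X_{A_3})R_j.\tag{2.4}$$
The noisy second term is used only when a placebo wins. The following identity shows that it compensates exactly for the errors of the comparison, whatever the error law and the jump size.

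**Proposition 2.1.** *Under Assumptions 2.1–2.3, for every $j$ and every admissible $I$,*
$$\mathbb E(\pi^L-\tilde\pi^L)+2\,\mathbb E(\tilde\pi^L+\tilde\pi^R)\,f_j(I)=f_j(I).\tag{2.5}$$

Assign to each $j\notin\mathcal V_1$ one of the dates already in use, or $\lfloor n/2\rfloor$ if $\mathcal V_1$ is empty. Put $\omega_j(i)=(1+|i-k_j|/\ell)^{-q}$.

**Proposition 2.2.** *Grant Assumptions 2.1–2.3. Let $S_j\in\{0,1\}$ and $R_j$ be computed from $A_4\cup A_4'$ and satisfy (2.2)–(2.3) for some $\beta\ge0$ and $V\ge1$. For every admissible $I$ and every $i\in I$,*
$$|\mathbb EU_j(I)-f_j(I)|\le3\beta,\qquad\mathbb E\{U_j(I)-f_j(I)\}^2\le\frac{CV\omega_j(i)}{|I|\delta^2}.$$

### 2.4 The estimator

---
**Algorithm 1: Estimation of the onset curve**

**Input:** the data and $\delta,\gamma,p,m$.

1. Compute $(S_j,R_j)$ from (2.1) for each series.
2. For the intervals needed below, compute $Z(I)=d^{-1}\sum_jU_j(I)$.
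3. For $i\in\mathcal C$, with $a,a'$ ranging over $\{1,2,4,\dots,\ell\}$, compute
$$\max_a\min_{a'}\frac{aZ((i-a,i])+a'Z([i,i+a'))}{a+a'}.$$
4. Clip this value to $[0,1]$ to obtain $\hat F(i)$.

---

Step 3 is a dyadic form of the max–min formula of isotonic regression. Sorting the values of $\hat F$ gives a monotone curve and cannot increase the loss.

## 3 The minimax rate

**Theorem 3.1.** *Under Assumptions 2.1–2.3, Algorithm 1 satisfies*
$$\mathbb EL(\hat F,F)\le C(\psi+e^{-c\Lambda}).\tag{3.1}$$
*If all $|\delta_j|$ equal $\delta$, the version in Remark 1 satisfies $\mathbb EL(\hat F,F)\le C\psi$.*

Both terms are needed, even if the errors are known to be Gaussian and every series is known to change.

**Theorem 3.2.** *Let the errors be i.i.d. $N(0,1)$ and $2\le K\le\min(n,d)$. Let $n\ge n_0$ and $\delta\le\delta_0$, for suitable absolute constants. Consider the means that satisfy Assumption 2.1 with $\mathcal V_1=\{1,\dots,d\}$. Every estimator has maximal risk at least $c(\psi+e^{-C\Lambda})$ over these means, and at least $c\psi$ over those with all $|\delta_j|=\delta$.*

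Let $\mathcal R$ be the minimax risk over Assumptions 2.1 and 2.2. Gaussian errors satisfy Assumption 2.2 after division by $\|N(0,1)\|_p$, which changes $\rho$ by a constant factor. The two theorems therefore give the main result.

**Corollary 3.1.** *Under Assumption 2.3, for $2\le K\le\min(n,d)$,*
$$c(\psi+e^{-C\Lambda})\le\mathcal R\le C(\psi+e^{-c\Lambda}).$$
*In particular, $\mathcal R\to0$ if and only if $\rho\log d\to\infty$, and the following regimes hold.*

| Signal $\rho=n\delta^2$ | Order of $\mathcal R$ |
|---|---|
| $\rho\lesssim1/\log d$ | $1$ |
| $1/\log d\ll\rho\ll\log d$ | $\exp\{-\Theta(\sqrt{\rho\log d})\}$ |
| $\rho\ge C\log d$ | $\min\{(\rho^2d)^{-1/3},\sqrt{K/(\rho^2d)}\}$ |

**Remark 2** (Comparison with individual dating). Apply any fixed dating rule to each series separately. The two-point argument ending Section 8.2, used with one series, gives a mean vector for which $\mathbb E|\hat\tau_j-\tau_j|\gtrsim1/(1+\rho)$. If all series have this mean, the empirical distribution of the $\hat\tau_j$ has risk of at least that order. For $\rho\ge C\log d$, Algorithm 1 improves on it by the factor $\max\{(d/\rho)^{1/3},\sqrt{d/K}\}$.

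**Remark 3** (Comparison with [1]). The bootstrap theory in [1] assumes $\rho\to\infty$ and a known $\mathcal V_1$. Neither is needed to estimate $F$. Remark 5 of that paper finds more stringent sufficient conditions for power when the dates are all distinct than when they form two clusters. For estimation with $\rho\ge C\log d$, the exact cost of $K$ clusters is a factor $\sqrt K$, until $K$ reaches $(\rho^2d)^{1/3}$.

## 4 The exact exponent for weak signals

For fixed $\rho$, equal jump sizes give a risk that is polynomially small in $d$. Unknown and unequal sizes give a risk that decays more slowly than every power of $d$. The next theorem determines this decay.

**Theorem 4.1.** *Let $\mathcal R_G$ be the minimax risk under Assumption 2.1, with any $K\ge2$ and i.i.d. $N(0,1)$ errors. If $n\to\infty$, $\rho\log d\to\infty$ and $\rho/\log d\to0$, then*
$$\log\mathcal R_G=-(1+o(1))\sqrt{\gamma(1-\gamma)\,\rho\log d}.$$

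The upper bound uses the extremal function of van der Maas [21], together with the splitting of a Gaussian observation into independent copies, as in [16].

## 5 Extensions

### 5.1 Nearly unbiased dates

Cut $\mathcal C$ into consecutive intervals of length $\ell$, the last possibly shorter. Summing over these intervals, put
$$\tilde\tau_j=\frac1n\Big(\lfloor(1-\gamma)n\rfloor-\sum_I|I|\,U_j(I)\Big).$$

**Corollary 5.1.** *Grant Assumptions 2.1–2.3 and $\rho\ge\log d$. For $j\in\mathcal V_1$,*
$$|\mathbb E\tilde\tau_j-\tau_j|\le Ce^{-c\rho},\qquad\|\tilde\tau_j-\tau_j\|_2\le C/\rho.$$
*If $\rho\ge C\log d$, then $\|\sum_{j\in\mathcal V_1}w_j(\tilde\tau_j-\tau_j)\|_2\le C|w|/\rho$ for every deterministic vector $w$.*

Thus, when all series change, the mean date is estimated with error $1/(\rho\sqrt d)$. The same holds for the least-squares slope of the dates on a standardized covariate, such as distance along a river.

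### 5.2 Causal error processes

As in [1], let $\mathbf e_i=H(\zeta_i,\zeta_{i-1},\dots)$ be centered, with i.i.d. innovations. Let $\theta_{r,j}$ be the $\mathcal L_p$ norm of the change in $e_{rj}$ when $\zeta_0$ is replaced by an independent copy [23]. Put $\Theta_m=\max_j\sum_{r\ge m}\theta_{r,j}$ and $\mathbf e_i^{(m)}=\mathbb E[\mathbf e_i\mid\zeta_i,\dots,\zeta_{i-m}]$.

**Proposition 5.1.** *Grant Assumptions 2.1 and 2.3. Choose units so that $\Theta_0$ is below a small constant depending on $p$, and suppose that $\mathbf e^{(m)}$ satisfies Assumption 2.2(c). Add independent $N(0,\sigma^2)$ variables to the data, where $\sigma=1/(2\|N(0,1)\|_p)$, and apply Algorithm 1. Then (3.1) holds with the extra term $C\sqrt{nd}\,\Theta_{m+1}$.*

If $\Theta_m$ decays geometrically, a choice $m\asymp\log(nd)$ makes the extra term $O(\psi)$.

## 6 Conclusion

A panel can be pooled for change-point estimation without being synchronized. The gain concerns the distribution of the dates, and it depends on their number and on the heterogeneity of the jumps.

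Some questions remain. Algorithm 1 requires the lower bound $\delta$, and its constants were chosen for the proofs and have not been tuned numerically. The constant in the exponent is identified only in the setting of Theorem 4.1. Strong common factors and several changes per series are not covered.

## 7 Proofs of Section 2

For small $c_0$, Assumption 2.3 gives
$$8m\le b,\qquad m\le\ell\le\delta^{-2},\qquad b'\ge\frac{\gamma n}{64J},\qquad\ell\asymp\frac n{1+\rho}.\tag{7.1}$$

*Proof of Lemma 2.1.* Drop the index $j$ and write $\theta=\delta_j$. We have $\operatorname{Var}D_r\le2/b'\le(B/32)^2$.

*Step 1: the median.* If $|T-\theta|\ge u$, at least $2J+1$ of the $4J+1$ variables defining $T$ are that far from $\theta$. By Chebyshev's inequality and a union bound, this has probability at most $\min\{1,2^{4J+1}(B/(32u))^{4J+2}\}$. Hence
$$\mathbb P(|T-\theta|\ge u)\le\{B/(16u)\}^{4J}.\tag{7.2}$$
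Integration gives $\mathbb E|T-\theta|^{2J}\le2(B/16)^{2J}$. The variable $W=(2/B)(|T-\theta|+B/32)$ therefore satisfies $\|W\|_{2J}\le1/2$.

*Step 2: the event $E=\{|T|>B/2\}$.* Given $T$, on $E$, the factors $1-D_u/T$ are independent, with mean $1-\theta/T$ and $\mathcal L_2$ norm at most $W$. Also $|\theta/T|\le1+W$. Since $1-\theta\mathbb E[R^{(1)}\mid T]=(1-\theta/T)^J$, we get
$$|\mathbb E(1-\theta R^{(1)})I_E|\le2^{-J},\qquad\|\theta R^{(1)}I_E\|_2\le\sum_{r<J}\|(1+W)W^r\|_2\le3.$$
If $\theta=0$, then $W>1$ on $E$. So $\mathbb P(E)\le4^{-J}$ and $B\|R^{(1)}I_E\|_2\le2J\|W^J\|_2\le2J2^{-J}$.

*Step 3: the event $E^c$.* If $B=\delta$ and $\theta\ne0$, then $W\ge1$ on $E^c$, so $\mathbb P(E^c)\le4^{-J}$.

Now let $B>\delta$. The recursion $\mathsf T_{J+1}(y)=2y\mathsf T_J(y)-\mathsf T_{J-1}(y)$ gives $\sum|a_r|\le7^J$. With $z=\max(1,|\theta|/B)$, we have $\|D_u/B\|_2\le2z$, and hence
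$$\max(|\theta|,\delta)\,\|R^{(2)}\|_2\le28^Jz^{2J}.$$
The variable $R^{(2)}$ is independent of $T$. For $\delta\le|\theta|\le B$, the inequality $\cosh u\le1+u^2$ on $[0,1]$ gives
$$|1-\theta\mathbb ER^{(2)}|=|Q(\theta/B)|\le1/\cosh(J\delta/B).$$
For $|\theta|>B$, (7.2) gives $\mathbb P(E^c)\le(8z)^{-4J}$. Then $\|\theta R^{(2)}I_{E^c}\|_2\le(28/64)^J$, and $|\mathbb E(1-\theta R^{(2)})I_{E^c}|\le2^{1-J}$.

*Step 4: conclusion.* We have shown that $\max(\theta^2,\delta^2)\mathbb ER^2\le C\,784^J$ in every case, and that for $\theta\ne0$
$$|1-\theta\mathbb ER|+\mathbb P(S=0)\le Ce^{-J\delta/(2B)}.$$
Let $H=\max(\rho,\log d)$. If $c_1H\le1$, then $J=1$ and $\rho,\Lambda$ are bounded, so the lemma follows. Otherwise $J\le2c_1H$, and (7.1) gives $B^2\le H/n$. Thus $J\delta/B\ge c_1\Lambda$, which proves the claims involving $\beta$.

If $H=\rho$, then $B=\delta$. Steps 2 and 3 give the claims involving $V$, since $2^{-J}\lesssim(1+\rho)^{-q}$. If $H>\rho$, those claims follow from $784^J\le d^{1/4}$ and $(1+\rho)^q\lesssim d^{1/4}$. □

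*Proof of Proposition 2.1.* The stretches
$$A_1,\dots,A_4,\quad(s-m-b,s-m],\quad I,\quad(t+m,t+m+b],\quad A_4',\dots,A_1'$$
are separated by gaps of length at least $m$. The data of series $j$ on them are therefore mutually independent.

Suppose $\delta_j=0$ or $k_j\ge s$. Then the data on $A_2$ and on $(s-m-b,s-m]$ have the same law. Swapping them exchanges $x^L$ and $\tilde x^L$ and fixes the other two scores. Hence $\mathbb E\pi^L=\mathbb E\tilde\pi^L$. In the same way, $\mathbb E\pi^R=\mathbb E\tilde\pi^R$ if $k_j\le t$.

If $f_j(I)=0$, the first equality holds and gives (2.5). If $f_j(I)=1$, the second holds, and the left side of (2.5) equals $\mathbb E(\pi^L+\tilde\pi^L+\pi^R+\tilde\pi^R)=1$. Otherwise $s<k_j<t$ and both hold, so $2\mathbb E(\tilde\pi^L+\tilde\pi^R)=1$ and (2.5) follows again. □

*Proof of Proposition 2.2.* The vector of weights, the pair $(S_j,R_j)$ and the difference $\bar X_I-\bar X_{A_3}$ are mutually independent. The difference has mean $\delta_jf_j(I)$. Therefore
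$$\mathbb EU_j(I)=\mathbb ES_j\,\mathbb E(\pi^L-\tilde\pi^L)+2\mathbb E(\tilde\pi^L+\tilde\pi^R)\,f_j(I)\,\delta_j\mathbb ER_j.$$
This is zero if $\delta_j=0$. Otherwise (2.5) bounds the bias by $\mathbb P(S_j=0)+2|1-\delta_j\mathbb ER_j|\le3\beta$.

Put $Y=(\bar X_I-\bar X_{A_3})R_j$, so that $\mathbb EY^2\le(\delta_j^2+2/|I|)\mathbb ER_j^2$. By (7.1), $|I|\delta^2\le1$ and $(1+\rho)^{-q}\lesssim\omega_j(i)$. If $\delta_j=0$, then $\mathbb EU_j(I)^2\le2\mathbb P(S_j=1)+8\mathbb EY^2$, and (2.3) finishes the proof.

Let $\delta_j\ne0$. Define an event $G$ as follows. If $k_j\le s$, it is the event that $x^L$ is strictly largest. If $k_j\ge t$, it is the event that $x^R$ is strictly largest. Otherwise it is empty. On $G$ we have $|U_j(I)-f_j(I)|\le1-S_j$, and the difference is always at most $2+2|Y|$. Since $G$ is independent of $Y$,
$$\mathbb E\{U_j(I)-f_j(I)\}^2\le\mathbb P(S_j=0)+\frac{CV}{|I|\delta^2}\,\mathbb P(G^c).$$

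It remains to prove $\mathbb P(G^c)\lesssim\omega_j(i)$. Put $u=|i-k_j|/\ell$. If $u\le4$ or $\delta^{-2}>b$, then $u$ is bounded and there is nothing to prove. Otherwise $\ell\asymp\delta^{-2}$, and by symmetry we may assume $k_j<i$. Then $s-m-k_j\ge u\ell/2$.

In the sum defining $x^L$, all terms have means of the same sign. Take the largest $r$ with $2^r\ell\le\min(b,s-m-k_j)$. Its window lies after the change, and $2^r\gtrsim u$. So the mean of the sum is at least $c\delta u^\alpha$ in absolute value. The other three sums are centered. By Assumption 2.2(b), the centered part of each of the four sums has $\mathcal L_p$ norm at most
$$\sum_{r\ge0}2^{\alpha r}\cdot2(2^r\ell)^{-1/2}\lesssim\delta.$$
The event $G$ fails only if one centered part is at least $c\delta u^\alpha/2$ in absolute value. Markov's inequality gives $\mathbb P(G^c)\lesssim u^{-q}$. □

## 8 Proofs of Section 3

### 8.1 Proof of Theorem 3.1

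Put $A=CV/(d\delta^2)$ and $\nu(i)=Ad^{-1}\sum_j\omega_j(i)$. Proposition 2.2 and Assumption 2.2(c) give, for admissible $I\ni i$,
$$\Big|\mathbb EZ(I)-\frac1{|I|}\sum_{u\in I}F(u)\Big|\le3\beta,\qquad\operatorname{Var}Z(I)\le\frac{\nu(i)}{|I|}.$$
Moreover $\sum_{i\in\mathbb Z}\nu(i)\lesssim A\ell$. Define $\epsilon=\sqrt{A\ell}/n$, so that $\epsilon^2\asymp V/\{d\rho(1+\rho)\}$.

*Step 1: a pointwise bound.* Let $\xi=Z-\mathbb EZ$, and let $h\le\ell$ be a power of two. Choose $a'=h$ in the minimum. Since $F$ is nondecreasing, the max–min is at most
$$F(i+h-1)+3\beta+|\xi([i,i+h))|+\sum_a\frac a{a+h}|\xi((i-a,i])|.$$
Choosing $a=h$ in the maximum gives the mirror-image lower bound. The sum of $\sqrt a/(a+h)$ over powers of two is $O(h^{-1/2})$. Hence
$$\mathbb E|\hat F(i)-F(i)|\lesssim F(i+h-1)-F(i-h+1)+\beta+\sqrt{\nu(i)/h}.\tag{8.1}$$

*Step 2: arbitrary dates.* Summing (8.1) with a fixed $h$ and using Cauchy–Schwarz gives $\mathbb EL\lesssim\beta+(h-1)/n+\epsilon\sqrt{n/h}$. Take the largest power of two $h\le\min\{\ell,\max(1,n\epsilon^{2/3})\}$. Then
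$$\mathbb EL\lesssim\beta+\epsilon^{2/3}+\epsilon\sqrt{1+\rho}.\tag{8.2}$$

*Step 3: at most $K$ dates.* Let $r(i)$ be the distance from $i$ to the nearest date. In (8.1), take the largest power of two $h\le\min\{\ell,\max(1,r(i))\}$. The increment of $F$ then vanishes, so
$$n\,\mathbb EL\lesssim n\beta+\sum_i\sqrt{\frac{\nu(i)}\ell}+\sum_{i:r(i)<\ell}\sqrt{\frac{\nu(i)}{1+r(i)}}.$$
Let $w_k$ be the fraction of series with date $k$. Since $q/2>1$, the first sum is at most
$$\sqrt{A/\ell}\sum_k\sqrt{w_k}\sum_i(1+|i-k|/\ell)^{-q/2}\lesssim\sqrt{KA\ell}.$$
For the second sum, cut $\mathbb Z$ into cells $P$ of length $\ell$. Let $K_P$ count the dates at distance less than $\ell$ from $P$, so that $\sum_PK_P\le3K$. Each value $r<\ell$ is taken by $r(i)$ at most $2K_P$ times on $P$. Hence
$$\sum_{i\in P:\,r(i)<\ell}(1+r(i))^{-1/2}\lesssim\sqrt{K_P\ell}.$$
Also $\nu$ varies by at most the factor $2^q$ on a cell. The second sum is therefore at most $C\sum_P(K_P\sum_{i\in P}\nu(i))^{1/2}\lesssim\sqrt{KA\ell}$. We conclude that
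$$\mathbb EL\lesssim\beta+\epsilon\sqrt K.\tag{8.3}$$

*Step 4: conclusion.* Suppose first that $V\lesssim1+1/\rho$. This covers Remark 1 and the case $\rho\ge\log d$. Then $\epsilon\lesssim\epsilon_0:=1/(\rho\sqrt d)$. As $L\le1$, we may assume $\epsilon_0\le1$. If $\rho\le d$, then $\epsilon_0\sqrt{1+\rho}\lesssim\epsilon_0^{2/3}$. If $\rho>d$, then $\epsilon_0\sqrt K\le1/\rho\le\epsilon_0^{2/3}$. In either case (8.2) and (8.3) give $\mathbb EL\lesssim\beta+\psi$.

In the remaining case $\rho<\log d$ and $V=C\sqrt d$. We may assume $\rho\ge1/\log d$, since otherwise $\Lambda<1$. The last two terms of (8.2) are then $O(d^{-1/7})$, and $d^{-1/7}\le e^{-\Lambda/7}$. □

### 8.2 Proof of Theorem 3.2: the polynomial term

We use the following form of Le Cam's argument.

**Lemma 8.1.** *Suppose that, under two priors, $F(i)$ has means $\bar F\pm\Delta$ and standard deviations at most $\Delta/4$. Suppose that the Kullback–Leibler divergence between the two laws of the data is at most $1/4$. Then the average of $\mathbb E|\hat F(i)-F(i)|$ over the two priors is at least $\Delta/4$, for every estimator.*

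*Proof.* By Pinsker's inequality, the two densities satisfy $\int\min(p_+,p_-)\ge1/2$. The average error in estimating $\bar F\pm\Delta$ is thus at least $\Delta/2$. Replacing this target by $F(i)$ costs at most $\Delta/4$. □

Let $\rho_1=\min(\rho,1)$ and $\ell_0=\lfloor\rho_1/(576\delta^2)\rfloor$. Since $\rho_1/\delta^2=\min(n,\delta^{-2})$, the choice of $n_0,\delta_0$ ensures $\ell_0\ge2$, and $\ell_0\asymp n/(1+\rho)$. Put $\theta_k=(\delta I\{i>k\})_{i\le n}$. Let $p_k$ be the density of $N(\theta_k,\mathrm{Id})$ if $\rho>1$. If $\rho\le1$, let it be the density of the equal mixture of $N(\pm\theta_k,\mathrm{Id})$.

**Lemma 8.2.** *Let $k$ and $k+h$ lie in a cell of $\ell_0$ consecutive dates, and let $\bar p$ be any mixture of the densities indexed by that cell. Then*
$$\int(p_k-p_{k+h})^2/\bar p\le9\rho_1h\delta^2.$$

*Proof.* Let $\bar\theta$ be the mean of $\bar p$, which is zero if $\rho\le1$. Every Gaussian mean $\theta$ associated with the cell has $|\theta-\bar\theta|^2\le\rho_1$. Jensen's inequality gives $\bar p(x)\ge e^{-1/2}\phi(x-\bar\theta)$.

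Put $u=\theta_k-\bar\theta$ and $v=\theta_{k+h}-\bar\theta$. The identity $\int\phi(x-u)\phi(x-v)/\phi(x)\,dx=e^{\langle u,v\rangle}$ yields
$$\int\frac{(p_k-p_{k+h})^2}{\phi(\cdot-\bar\theta)}=\sum_r\frac{|u^{\otimes r}-v^{\otimes r}|^2}{r!}\le h\delta^2\sum_r\frac{r^2\rho_1^{r-1}}{r!}.$$
The sum is over $r\ge1$ if $\rho>1$, and over even $r\ge2$ otherwise. The last expression is at most $2e\rho_1h\delta^2$ in both cases, and $2e^{3/2}<9$. □

*The prior.* Take $M$ disjoint cells of length $\ell_0$ in $[n/4,3n/4]$, where $M\le M_0:=\lfloor n/(3\ell_0)\rfloor\asymp\rho/\rho_1$. In each cell place $2r\le\ell_0$ dates at spacing $h=\lfloor\ell_0/(2r)\rfloor$, grouped into $r$ consecutive pairs. Assign $N=\lfloor d/M\rfloor$ series to each cell, and give any remaining series the earliest date.

Attach an independent uniform sign $z$ to each pair. Given the signs, each series independently chooses a date in its cell, with probabilities $(1\pm\lambda z)/(2r)$ for the earlier and later dates of a pair. Here
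$$\lambda=\frac r{6\sqrt{N\rho_1h\delta^2}},\qquad\text{so that}\qquad\lambda^2\asymp\frac{r^3M}{d\rho_1^2}.$$
A series with date $k$ has density $p_k$. The construction is valid if $\lambda\le1$ and $2Mr\le K$.

Fix a pair $(k,k+h)$ and all the other signs. Flipping its sign changes the density of each of $N$ series by $\pm(\lambda/r)(p_k-p_{k+h})$. By Lemma 8.2, the Kullback–Leibler divergence is at most $9N(\lambda/r)^2\rho_1h\delta^2=1/4$.

For $i\in(k,k+h]$, the two means of $F(i)$ are $\bar F\pm\Delta$, with $\Delta=N\lambda/(2rd)$. Its standard deviation is at most $\sqrt N/(2d)=6\Delta\sqrt{\rho_1h\delta^2}\le\Delta/4$. Applying Lemma 8.1 and summing over pairs bounds the Bayes risk below by
$$\frac{Mrh\Delta}{4n}\asymp\sqrt{\frac{Mr}{\rho^2d}}.\tag{8.4}$$

*Choice of $M$ and $r$.* Assume first that $d\rho_1^2\ge C_1$. Put
$$K_0=\max\big\{1,\lfloor c_2\min(K,(\rho^2d)^{1/3})\rfloor\big\},\qquad M=\min(K_0,M_0),\qquad r=\lfloor K_0/M\rfloor,$$
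where $c_2\le1/12$. Then $K_0/2\le Mr\le K_0\le K/2$.

- If $r\ge2$, then $M=M_0$. So $r\le6c_2\ell_0\le\ell_0/2$, and $\lambda^2\asymp K_0^3/(\rho^2d)\le c_2^3$.
- If $r=1$ and $\rho\le1$, then $M\lesssim1$, so $\lambda^2\lesssim1/C_1$.
- If $r=1$ and $\rho>1$, then $M\le\max(1,c_2d)$, so $\lambda^2\lesssim\max(1/C_1,c_2)$.

Thus $\lambda\le1$ for small $c_2$ and large $C_1$, and (8.4) is at least $c\psi$.

If $d\rho_1^2<C_1$, compare $p_k^{\otimes d}$ with $p_{k+h}^{\otimes d}$, where $h=\ell_0-1$. Their divergence is at most $C_1$ by Lemma 8.2. The inequality $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}(p,p')}$ shows that they have overlap bounded away from zero. The two onset curves differ by one at $h$ points. The risk is therefore at least $ch/n\asymp1/(1+\rho)\gtrsim\psi$, where the last step uses $K\le d$. □

### 8.3 Proof of Theorem 3.2: the exponential term

We recall three facts. Let $g$ be entire of exponential type at most $\Omega$, with $|g|\le M$ on $\mathbb R$. Then:

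- (E1) $|g(u+\mathrm iv)|\le Me^{\Omega|v|}$ [5, Theorem 6.2.4].
- (E2) $|g'|\le\Omega M$ on $\mathbb R$ [5, Theorem 11.1.2].
- (E3) $g$ is the Fourier–Laplace transform of a distribution supported in $[-\Omega,\Omega]$ [10, Theorem 7.3.1].

**Lemma 8.3.** *Let the errors be i.i.d. $N(0,1)$, $n\ge12$ and $\eta\in(0,1]$. Put $k=\lceil\gamma n\rceil$, $a^2=\delta^2k(n-k)/n$ and $\Omega^2=(1+\eta)\log d$. There are $c_\eta,d_\eta>0$ such that, if $d\ge d_\eta$ and $\rho\le c_\eta\log d$, every estimator has maximal risk at least*
$$c_\eta(1+a\Omega)^{-2}e^{-(1+\eta)a\Omega}$$
*over the means with dates in $\{k,n-k\}$ and all $|\delta_j|\ge\delta$.*

*Proof. Step 1: a signed measure that imitates a point mass at zero.* Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. Let $w$ be the real even Schwartz function with Fourier transform $\cosh(a\Omega\xi)\chi(\xi)$. By Cauchy–Schwarz and Plancherel,
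$$\int(1+|u|)|w(u)|\,du\le M:=C_\eta(1+a\Omega)^2e^{(1+\eta)a\Omega}.$$
Let $G$ be the image of $w(u)\,du$ under $u\mapsto\operatorname{sign}(u)\sqrt{a^2+u^2/\Omega^2}$. It is symmetric and carried by $\{|x|\ge a\}$. For $\Omega\ge1$ we have $\int(1+|x|)\,d|G|\le(1+a)M$.

For $|t|<\Omega$, the function $g(u)=\cos(t\sqrt{a^2+u^2/\Omega^2})$ is even, entire of type less than one, and bounded on $\mathbb R$. By (E3), $g(u)=\langle\mathsf S,\cos(u\,\cdot)\rangle$ for a distribution $\mathsf S$ supported in $(-1,1)$. The Fourier transform of $G$ is therefore
$$\hat G(t)=\int gw=\langle\mathsf S,\cosh(a\Omega\,\cdot)\rangle=g(\mathrm ia\Omega)=1.$$
In particular $G(\mathbb R)=1$. The function $f=G*\phi-\phi$ has transform $(\hat G(t)-1)e^{-t^2/2}$, which vanishes on $(-\Omega,\Omega)$. Plancherel's identity gives
$$\int(1+x^2)f(x)^2dx\lesssim(1+a)^2M^2\,\Omega e^{-\Omega^2}.\tag{8.5}$$

*Step 2: two priors.* Let $\Gamma$ be the law of $U+a\operatorname{sign}(U)$, with $U$ standard Cauchy. Restricting to $|U-x|\le1$ shows that $\Gamma*\phi(x)\ge ce^{-a^2}/(1+x^2)$. Put $\Delta=1/(4M)$ and
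$$G_\pm=\Delta(|G|\pm G)+\big(\tfrac12-\Delta|G|(\mathbb R)\big)\Gamma.$$
These positive measures are carried by $\{|x|\ge a\}$, dominate $\Gamma/4$, and have masses $1/2\pm\Delta$.

Let $v_1,v_2\in\mathbb R^n$ be the centered steps at $k$ and $n-k$, scaled to unit length. The mean vector $xv_r$ has a jump of size at least $\delta$ whenever $|x|\ge a$. Under prior $\pm$, the series have independent mean vectors, drawn from $G_\pm$ on the line $\mathbb Rv_1$ together with $G_\mp$ on the line $\mathbb Rv_2$.

Let $p_\pm$ be the resulting densities of one series, and put $\phi_r(y)=\phi(y)/\phi(\langle y,v_r\rangle)$. Then
$$p_+(y)-p_-(y)=2\Delta\{f(\langle y,v_1\rangle)\phi_1(y)-f(\langle y,v_2\rangle)\phi_2(y)\},$$
because the two terms coming from $-\phi$ cancel. Also $p_-(y)\ge\frac14(\Gamma*\phi)(\langle y,v_r\rangle)\phi_r(y)$ for $r=1,2$. By (8.5),
$$d\int\frac{(p_+-p_-)^2}{p_-}\le64\,d\Delta^2\int\frac{f^2}{\Gamma*\phi}\lesssim(1+a)^2e^{a^2}\Omega\,d^{-\eta}.$$
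Since $a^2\le\rho\le c_\eta\log d$, this is at most $1/4$ for small $c_\eta$ and large $d_\eta$.

For $i\in(k,n-k]$, the value $F(i)$ has mean $1/2\pm\Delta$ and standard deviation at most $1/(2\sqrt d)$. The latter is at most $\Delta/4$, because $M\le C_\eta e^{4a\Omega}\le C_\eta d^{1/4}$ for small $c_\eta$. There are at least $n/3$ such points, so Lemma 8.1 gives a risk of at least $\Delta/12$. □

To finish Theorem 3.2, take $\eta=1$. If Lemma 8.3 applies, it gives the lower bound $ce^{-C\Lambda}$. Otherwise $d$ is bounded or $\log d\lesssim\rho$, and then
$$\psi\ge\min\{1,1/(\rho\sqrt d)\}\ge e^{-\rho}d^{-1/2}\gtrsim e^{-C\Lambda}.$$
In that case Section 8.2 already gives the claim. □

## 9 Proofs of Section 4

*Proof of Theorem 4.1.* The hypotheses force $d\to\infty$. In Lemma 8.3 we have $a^2\sim\gamma(1-\gamma)\rho$ and $a\Omega\to\infty$. Letting $\eta\downarrow0$ gives the lower bound.

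For the upper bound, fix $\eta\in(0,1/10)$ and let constants depend on $\eta$. We may randomize, since the loss is convex. Put
$$a^2=(1-\eta)\gamma(1-\gamma)\rho,\qquad\Omega^2=(1-3\eta)\log d.$$

*Step 1: three copies.* Let $X\sim N(\theta,\mathrm{Id})$ be series $j$, and let $W$ be an independent standard normal vector. Then $X'=X+\sqrt\eta\,W$ and $X-W/\sqrt\eta$ are independent. Splitting the second vector again gives independent $X',X'',X'''$, all with mean $\theta$. Their coordinate variances are $1+\eta$ for $X'$ and $2(1+\eta)/\eta$ for the other two.

Cut $\{1,\dots,n\}$ into $N$ consecutive blocks of nearly equal length. Let $P$ project onto the centered vectors that are constant on each block. Put $s_k=(I\{i>k\})_i$ and $w(k)=|Ps_k|^2/n$. The entries of $Ps_k$ lie in $[-1,1]$, so $|w(k)-w(k-1)|\le2/n$. Also $w(0)=w(n)=0$ and $nw(k)\ge k(n-k)/n-\lceil n/N\rceil/4$. For a large fixed $N$ and all large $n$, it follows that
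$$|P\theta|^2=n\delta_j^2w(k_j)\ge(1-\eta)\gamma(1-\gamma)n\delta_j^2.\tag{9.1}$$
In particular $|P\theta|\ge a$ for $j\in\mathcal V_1$.

*Step 2: an approximate reciprocal.* Let
$$E(r)=\frac{\cos(\Omega\sqrt{r^2-a^2})}{\cosh(a\Omega)},\qquad g(z)=\frac{1-E(\sqrt{z^\top z})}{z^\top z},\quad z\in\mathbb C^{N-1},$$
where the range of $P$ is identified with $\mathbb R^{N-1}$. The function $E$ is even and entire of type $\Omega$, with $E(0)=1$. On the real line $|E|\le1$, and $|E(r)|\le2e^{-a\Omega}$ for $|r|\ge a$.

Both $g(z)$ and $z^\top z\,g(z)$ are entire. On real vectors they are bounded by $\Omega^2/2$ and $2$ respectively, the first by two applications of (E2). Apply (E1) along complex lines, and use $|x|^2\le|z^\top z|+|y|^2$ for $z=x+\mathrm iy$. This gives
$$(1+|x|^2)\,|g(x+\mathrm iy)|\lesssim\Omega^2(1+|y|^2)e^{\Omega|y|}.$$
Define $\check g(x)=\mathbb Eg(x+\mathrm i\sqrt{1+\eta}\,W')$, with $W'$ standard normal in $\mathbb R^{N-1}$. This function is real by symmetry. The mean value property and the rotation invariance of complex normal variables give $\mathbb E\check g(PX')=g(P\theta)$.

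We have
$$\Omega\sqrt{1+\eta}\,|W'|\le\frac{(1+2\eta)\Omega^2}2+\frac{(1+\eta)|W'|^2}{2(1+2\eta)},$$
so $(1+|x|^2)|\check g(x)|\lesssim\Omega^2d^{(1-\eta)/2}$. Combine this with (9.1) and the inequality $1+|P\theta|^2\le2(1+|x|^2)(1+|x-P\theta|^2)$. We obtain
$$\mathbb E\check g(PX')^2\lesssim\Omega^4d^{1-\eta}(1+n\delta_j^2)^{-2}.\tag{9.2}$$

*Step 3: the estimator.* For an interval $I$, put $v(k)=w(k)|I|^{-1}\#\{i\in I:i>k\}$ and
$$Y_1=\sum_{k=1}^{n-1}v(k)(X''_{k+1}-X''_k).$$
Its mean is $\delta_jw(k_j)f_j(I)$. Since $|v(k)-v(k-1)|\le2/n+I\{k\in I\}/|I|$, summation by parts gives $\operatorname{Var}Y_1\lesssim1/|I|$. Let $Y_2$ be the average of the last $\lfloor\gamma n\rfloor$ entries of $X'''$ minus the average of its first $\lfloor\gamma n\rfloor$ entries. It has mean $\delta_j$ and variance $O(1/n)$.

Set $U_j^G(I)=nY_1Y_2\,\check g(PX')$. By independence, (9.1) and (9.2),
$$\mathbb EU_j^G(I)=f_j(I)\{1-E(|P\theta|)\},\qquad\mathbb EU_j^G(I)^2\lesssim\frac n{|I|}\,\Omega^4d^{1-\eta}.$$
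The bias is at most $2e^{-a\Omega}$ for every $j$. Take $h=\lceil nd^{-\eta/3}\rceil$ and $\hat F(i)=d^{-1}\sum_jU_j^G([i,i+h))$. Then
$$\mathbb EL\le2e^{-a\Omega}+\frac{h-1}n+C\Omega^2\sqrt{\frac nh\,d^{-\eta}}\le2e^{-a\Omega}+Cd^{-\eta/3}\log d.$$
The second term is negligible because $a\Omega=o(\log d)$. Letting $\eta\downarrow0$ completes the proof. □

## 10 Proofs of Section 5

*Proof of Corollary 5.1.* For $j\in\mathcal V_1$ we have $\sum_I|I|f_j(I)=\lfloor(1-\gamma)n\rfloor-k_j$. Here $\Lambda=\rho$ and $V=C$, so Proposition 2.2 gives the bias bound. With Minkowski's inequality and $q>2$, it also gives
$$\|\tilde\tau_j-\tau_j\|_2\lesssim\frac{\sqrt\ell}{n\delta}\sum_I\max_{i\in I}\omega_j(i)^{1/2}\lesssim\frac1\rho.$$
By Assumption 2.2(c), the weighted sum has $\mathcal L_2$ norm at most $C|w|(\rho^{-1}+\sqrt d\,e^{-c\rho})$. The second term in the bracket is $O(1/\rho)$ once $c\rho\ge\log d$. □

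*Proof of Proposition 5.1.* The process $\mathbf e^{(m)}$ is stationary and $m$-dependent. By the conditional Jensen inequality, its dependence measures do not exceed those of $\mathbf e$. Theorem 2 of [23], restated as Lemma 10.1 in [1], gives $\|\sum_{i\le r}e^{(m)}_{ij}\|_p\le C_p\Theta_0\sqrt r$. This is at most $\sqrt r/2$ in our units.

Hence $\mathbf e^{(m)}$ plus the added Gaussian noise satisfies Assumption 2.2(a) and (b). It satisfies (c) as well, by the law of total variance given $\mathbf e^{(m)}$. Theorem 3.1 applies to these errors.

A martingale expansion over the innovations gives $\|e_{ij}-e_{ij}^{(m)}\|_2\le\Theta_{m+1}$. Given the innovations, the noisy data built from $\mathbf e$ and from $\mathbf e^{(m)}$ are Gaussian with common covariance $\sigma^2\mathrm{Id}$. Their unconditional total variation distance is thus at most
$$\sigma^{-1}\,\mathbb E\Big(\sum_{i,j}(e_{ij}-e_{ij}^{(m)})^2\Big)^{1/2}\le\sigma^{-1}\sqrt{nd}\,\Theta_{m+1}.$$
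Since $0\le L\le1$, the two risks differ by at most this amount. □
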